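# Sharp Policy Comparison in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether one policy outperforms another when both run in the same unknown perturbation of a Markov decision process (MDP). We use the model of Bennett et al. (2024), in which transition densities may change by a bounded factor. For the value of one policy, stationary, time-varying and history-dependent perturbations give the same sharp bound. For a difference of values, we show that they give three very different problems. With stationary perturbations, it is NP-hard to tell a nearly point-identified difference from a nearly vacuous one. With time-varying perturbations, the sign of the sharp bound is undecidable. With history-dependent perturbations, the sharp bound solves a robust Bellman equation with one extra scalar. We then prove that, at every continuous-state MDP with transition densities, this last bound is the most that data can certify, even if the perturbation is assumed stationary. We give a semiparametrically efficient estimator of it. Finally, we determine the largest certifiable improvement over a baseline policy and characterize exactly when it is positive.

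## 1 Introduction

Offline policy evaluation usually serves a decision: whether to replace the policy in use by a new one. This decision depends on the difference between two values. If the environment has shifted since the data were collected, or the data were confounded, both policies are subject to the same error in the transition kernel. One may hope that much of this error cancels.

Bennett, Kallus, Oprescu, Sun and Wang [1] model such errors by bounding the ratio of the true to the observed transition density. They identify the sharp bounds on the value of one policy and estimate them efficiently. Their model extends the marginal sensitivity model (MSM) [4], where the sharp bound on an average treatment effect is obtained by subtracting two such bounds [5]. In an MDP, subtraction is valid but loose. It cannot even show that a policy is as good as itself.

We therefore ask for the sharp bound on a difference of values, and for how much of it can be computed and learned. The answer depends on whether the shift can remember the trajectory. A shift with memory can infer from past actions which policy is running, and treat the two differently. Assuming a Markov shift appears to prevent this. However, a continuous state can store the past in a way that no sample detects.

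Our contributions are the following.

1. We identify the sharp bound under history-dependent shifts by a Bellman equation (Section 3).
2. We show that the tighter Markov bounds are computationally intractable. In continuous state spaces, the most that data can certify about them is exactly the history-dependent bound (Section 4).
3. We give an orthogonal and efficient estimator of that bound (Section 5).
4. We find the policy with the largest certifiable improvement, and an exact criterion for any improvement to be certifiable (Section 6).

### 1.1 Related Works

**Sensitivity Analysis.** For a single decision, sharp effect bounds and their doubly valid estimation are due to [5, 6], and robust improvement over a baseline to [7]. In MDPs, [1, 8] bound the value of one policy. Longitudinal sensitivity models [9, 10] let confounding depend on the observed history, as our largest class does. We are not aware of earlier work on what the Markov restriction contributes to a certified comparison. Our estimator adapts the construction of [1] and uses cross-fitting [22].

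**Robust Comparison of Policies.** Robust values satisfy a Bellman equation [2, 3] and, for common uncertainty sets, can be computed in polynomial time [12]. Petrik, Ghavamzadeh and Chow [11] introduced worst-case improvement over a baseline under a common stationary kernel. They proved it NP-hard and proposed approximate methods. Related hardness results for memoryless strategies appear in [13, 14]. We prove the optimal inapproximability gap, for every fixed sensitivity parameter. Undecidability is known for controllers that cannot observe the state [15]. Our adversary observes the state, so the reduction must force it to act identically at different states.

**Techniques.** Belief states go back to Åström [17]. We use the splitting and vector-payoff arguments of games with incomplete information [18], and promised continuation values [19]. Hiding information in the fine structure of a continuous variable is the device of Shah and Peters [20]. One-sided limits on nonparametric inference were studied by Donoho [21].

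## 2 Preliminaries

Consider an MDP with a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$ and an unknown kernel $P$. The reward $r(s,a)\in[0,1]$, initial distribution $d_0$ and discount factor $\gamma\in(0,1)$ are known. We observe $n$ i.i.d. transitions with $(s,a)\sim\nu$ and $s'\sim P(\cdot\mid s,a)$. Given a sensitivity parameter $\Lambda(s,a)\in[1,\bar\Lambda]$, a distribution $U$ is *feasible* at $(s,a)$ if

$$\Lambda^{-1}(s,a)\le \frac{dU}{dP(\cdot\mid s,a)}\le\Lambda(s,a). \tag{1}$$

**Shifts.** A shift $U$ chooses at each time $t\ge0$ a feasible distribution $U_t$ for the next state. It is

- *stationary* if the choice depends only on $(s_t,a_t)$, as in [1];
- *time-varying* if it may also depend on $t$;
- *history-dependent* if it may depend on $(s_0,a_0,\dots,s_t,a_t)$.

We call the first two kinds *Markov*. A shift is never told which policy is running.

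**Policy Differences.** Let $V_U^\pi(s)$ be the expected discounted reward of $\pi$ under $U$. Fix a stationary baseline policy $\pi_0$ and put

$$\Delta_U(\pi)=(1-\gamma)\,\mathbb E_{s\sim d_0}\big[V^{\pi}_U(s)-V^{\pi_0}_U(s)\big].$$

For a stationary target policy $\pi_1$, let $\Delta^{\rm stat}$, $\Delta^{\rm time}$ and $\Delta^{\rm hist}$ be the infima of $\Delta_U(\pi_1)$ over the three classes. Let $\Delta^{\rm sub}$ be the normalized worst-case value of $\pi_1$ minus the normalized best-case value of $\pi_0$. Then

$$\Delta^{\rm sub}\le\Delta^{\rm hist}\le\Delta^{\rm time}\le\Delta^{\rm stat}.$$

Upper bounds follow by exchanging the policies.

**Notations.** We write $H=(1-\gamma)^{-1}$ and $U[f]=\int f\,dU$. All functions, policies and partitions are measurable.

### 2.1 Background: Bounds for a Single Policy

Let $\rho_{s,a}[f]$ be the minimum of $U[f]$ over feasible $U$, and let $\phi(y)=\min(\Lambda y,\,y/\Lambda)$ with $\Lambda=\Lambda(s,a)$. The CVaR formula of [1, 8] can be written as

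$$\rho_{s,a}[f]=\max_{\beta\in\mathbb R}\big\{\beta+\mathbb E[\phi(f(s')-\beta)\mid s,a]\big\}. \tag{2}$$

Indeed, every feasible density ratio $\xi$ satisfies $\mathbb E[\xi f]=\beta+\mathbb E[\xi(f-\beta)]\ge\beta+\mathbb E[\phi(f-\beta)]$. Equality holds when $\beta$ is the lower $(1+\Lambda)^{-1}$-quantile of $f(s')$ and $\xi$ is the *worst-case ratio for $f$*. This ratio equals $\Lambda$ on $\{f<\beta\}$, equals $1/\Lambda$ on $\{f>\beta\}$, and takes on $\{f=\beta\}$ the constant value that gives it mean one. The worst- and best-case $Q$-functions $Q_\pi^-,Q_\pi^+$ solve the Bellman equations with $\rho[f]$ and $-\rho[-f]$, respectively, in place of the expectation.

## 3 Identification with a Belief-Augmented Bellman Equation

In this section, we identify $\Delta^{\rm hist}$. Imagine that a hidden coin $I\in\{0,1\}$ selects the policy, and that rewards count positively if $I=1$ and negatively if $I=0$. Let $b$ be the posterior probability that $I=1$. If the target policy draws its action from $p$ at state $s$, put

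$$x_a=b\,p_a,\qquad y_a=(1-b)\,\pi_0(a\mid s),\qquad c_a=\frac{x_a}{x_a+y_a}.$$

Action $a$ has probability $x_a+y_a$ and moves the posterior to $c_a$. This update does not involve the transition kernel. Dropping terms with $x_a+y_a=0$, define

$$\mathcal T_p\,g(s,b)=\sum_a(x_a+y_a)\Big\{(2c_a-1)\,r(s,a)+\gamma\,\rho_{s,a}[g(\cdot,c_a)]\Big\}. \tag{3}$$

**Theorem 1 (Identification).** *The equation $G(s,b)=\mathcal T_{\pi_1(\cdot\mid s)}G(s,b)$ has a unique bounded solution, and*

$$\Delta^{\rm hist}=2(1-\gamma)\,\mathbb E_{d_0}\big[G(s,\tfrac12)\big].$$

*The bound is attained by the shift that tracks the posterior $c$ and applies the worst-case ratio for $G(\cdot,c)$.*

**Remark.** At $b=1$ and $b=0$, the equation gives the worst-case value of $\pi_1$ and minus the best-case value of $\pi_0$. For deterministic policies, the only other posterior is $\frac12$, and $D=2G(\cdot,\frac12)$ solves

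$$D(s)=\begin{cases}\gamma\,\rho_{s,\pi_0(s)}[D]&\text{if }\pi_1(s)=\pi_0(s),\\ Q^-_{\pi_1}(s,\pi_1(s))-Q^+_{\pi_0}(s,\pi_0(s))&\text{otherwise.}\end{cases}$$

## 4 Limits of the Markov Bounds

The Markov bounds can be much tighter than $\Delta^{\rm hist}$. We now show that there are both computational and statistical obstacles to using them.

### 4.1 Computational Limits

**Theorem 2 (Trichotomy).** *Consider finite MDPs with known rational parameters.*

*(a) For deterministic policies, $\Delta^{\rm hist}$ is computable exactly in polynomial time. For general policies, it is computable to accuracy $\varepsilon$ in time polynomial in the input size, $H$ and $1/\varepsilon$.*

*(b) Fix a constant rational $\Lambda>1$ and $\varepsilon\in(0,\frac12)$. It is NP-hard to distinguish the following cases, even when $H$ is polynomial in the input size:*

- *every Markov shift has $|\Delta_U(\pi_1)|\le\varepsilon$;*
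- *one stationary shift has $\Delta_U(\pi_1)\le-1+\varepsilon$ and another has $\Delta_U(\pi_1)\ge1-\varepsilon$.*

*(c) Fix rational $\gamma\in(0,1)$ and $\Lambda_0>1$. It is undecidable whether $\Delta^{\rm time}\ge0$, even with a bounded number of states and $\Lambda(s,a)\in\{1,\Lambda_0\}$.*

*In (b) and (c), the policies are deterministic and differ only in their first action.*

By (b), no polynomial-time algorithm approximates $\Delta^{\rm stat}$ within any constant below $\frac12$ unless P = NP. This constant is optimal, since $\Delta^{\rm stat}\in[\Delta^{\rm sub},\Delta^{\rm sub}+1]$: the upper end follows by using the worst-case shift for $\pi_1$. Part (c) concerns the exact sign. Truncating the horizon still gives approximations.

### 4.2 Statistical Limits

**Assumption 1 (Continuous states).** *The distributions $d_0$ and $P(\cdot\mid s,a)$ have densities with respect to an atomless probability measure $\lambda$.*

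To isolate what is specific to comparisons, we give the analyst strong side information. For a finite partition $\mathcal G$ of $\mathcal S$, let

$$\mathcal M(P,\mathcal G)=\{P':\ P'(C\mid s,a)=P(C\mid s,a)\ \text{ for all } s,\ a\text{ and } C\in\mathcal G\}.$$

An analyst working in this model knows the exact probability of entering each cell from every state-action pair. For a suitable $\mathcal G$, this determines both policies' individual bounds to any desired accuracy.

A statistic $\widehat L$ is an *honest* lower bound at level $1-\alpha$ if $\Pr_{P'}(\widehat L\le\Delta^{\rm stat}(P'))\ge1-\alpha$ for every $P'$ in the model.

**Theorem 3 (The certifiable bound).** *Under Assumption 1,*

$$\sup_{\mathcal G}\ \inf_{P'\in\mathcal M(P,\mathcal G)}\Delta^{\rm stat}(P')=\Delta^{\rm hist}(P).$$

*Moreover, for every $\mathcal G$, $\nu$ and $n$, every lower bound that is honest over $\mathcal M(P,\mathcal G)$ satisfies*

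$$\Pr\nolimits_P\big(\widehat L>\Delta^{\rm hist}(P)\big)\le\alpha .$$

The conclusion holds at every $P$ satisfying Assumption 1 and at every sample size. The proof builds kernels that use the position of the state within its cell as a memory register, which a stationary shift can read. To certify more than $\Delta^{\rm hist}$, one must therefore assume something that excludes these kernels, such as a known smoothness bound for the density in $s'$.

## 5 Orthogonal and Efficient Estimator for the Policy Difference

We now estimate $\Delta^{\rm hist}$. For a function $q(s,a,c)$, put $g_q(s,b)=\sum_a(x_a+y_a)\,q(s,a,c_a)$, with $p=\pi_1(\cdot\mid s)$. There are three nuisances $\eta=(w,Q,\beta)$:

- $Q(s,a,c)=(2c-1)r(s,a)+\gamma\rho_{s,a}[G(\cdot,c)]$, so that $G=g_Q$.
- $\beta(s,a,c)$ is the lower $(1+\Lambda)^{-1}$-quantile of $G(s',c)$ given $(s,a)$. We write $\zeta=G(s',c)-\beta(s,a,c)$.
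- $w$ is defined by $\mu(ds,da,dc)=\nu(ds,da)\,w(dc\mid s,a)$. Here $\mu$ is the normalized discounted visitation distribution of $(s_t,a_t,c_t)$ under a fair coin $I$ and the shift of Theorem 1.

One observed transition is informative about every posterior at once. For this reason the density ratio of [1] becomes a measure over $c$.

**Assumption 2 (Regularity).** *For some constant $C$: (i) $w$ exists and has total mass at most $C$; (ii) $(\mu\otimes P)(|\zeta|\le t)\le Ct$ for all $t\ge 0$; (iii) the quantile $\beta$ is unique $\mu$-almost everywhere.*

For candidate nuisances $\widehat\eta=(\widehat w,\widehat q,\widehat\beta)$, define

$$\begin{aligned}\psi(s,a,s';\widehat\eta)={}&2(1-\gamma)\,\mathbb E_{d_0}\big[g_{\widehat q}(\cdot,\tfrac12)\big]\\&+2\int\Big\{(2c-1)r+\gamma\widehat\beta+\gamma\,\phi\big(g_{\widehat q}(s',c)-\widehat\beta\big)-\widehat q\Big\}\,\widehat w(dc\mid s,a).\end{aligned}$$

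Split the data into a fixed number of equal folds. The estimator $\widehat\Delta$ averages $\psi$ over the sample, using on each fold nuisances fitted on the other folds.

### 5.1 Theoretical Guarantees

**Theorem 4 (Efficiency and validity).** *Let Assumption 2 hold, and let the fitted nuisances be uniformly bounded with $\widehat w\ge0$. Suppose that*

$$\|\widehat q-Q\|_\infty+\|\widehat\beta-\beta\|_\infty=O_p(\delta_n),\qquad \mathbb E_\nu\|\widehat w(\cdot\mid s,a)-w(\cdot\mid s,a)\|_{\rm TV}=O_p(r_n).$$

*(a) $\widehat\Delta-\Delta^{\rm hist}=O_p(n^{-1/2}+r_n\delta_n+\delta_n^2)$.*

*(b) If $r_n\to0$ and $r_n\delta_n+\delta_n^2=o(n^{-1/2})$, then $\sqrt n(\widehat\Delta-\Delta^{\rm hist})\to\mathcal N(0,\Sigma)$ in distribution, with $\Sigma=\operatorname{Var}\psi(\cdot\,;\eta)$. This is the efficiency bound in the nonparametric model.*

*(c) For any fixed bounded $\widehat\eta$ with $\widehat w\ge 0$, if either $\widehat w=w$ or $\widehat q=Q$, then $\mathbb E\psi(\cdot\,;\widehat\eta)\le\Delta^{\rm hist}$.*

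Thus nuisance rates of $o(n^{-1/4})$ suffice for efficiency. When $\Sigma>0$, the one-sided Wald bound is then asymptotically valid for all three classes of shifts, and it converges to the ceiling in Theorem 3.

## 6 Robust Policy Improvement

We now optimize over the target policy. Let $\Delta^\star=\sup_\pi\inf_U\Delta_U(\pi)$, where both policies and shifts may depend on the history. Define $\underline V$ and $\overline V$ by the contractions

$$\underline V(s)=\max_a\big\{r(s,a)+\gamma\rho_{s,a}[\underline V]\big\},\qquad \overline V(s)=\min_{a:\,\pi_0(a\mid s)>0}\big\{r(s,a)-\gamma\rho_{s,a}[-\overline V]\big\}.$$

The first is the optimal worst-case value. For a deterministic baseline, the second is its best-case value.

**Theorem 5 (Largest certifiable improvement).**

*(a) Let $G^\star$ be the bounded solution of $G^\star=\max_p\mathcal T_pG^\star$. Then $\Delta^\star=2(1-\gamma)\mathbb E_{d_0}[G^\star(s,\frac12)]$. It is attained by the policy that tracks $b$ and plays a maximizing $p$.*

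*(b) $\Delta^\star>0$ if and only if, under $P$, the baseline visits $\{s:\underline V(s)>\overline V(s)\}$ with positive probability.*

*(c) Let Assumption 1 hold, and let a procedure return a policy $\widehat\pi$ and a number $\widehat L$. Suppose that under each $P'\in\mathcal M(P,\mathcal G)$, with probability at least $1-\alpha$, every stationary shift $U$ of $P'$ has $\Delta_U(\widehat\pi)\ge\widehat L$. Then $\Pr_P(\widehat L>\Delta^\star)\le\alpha$. Conversely, for each $\varepsilon>0$, the guarantee $\widehat L=\Delta^\star-\varepsilon$ is achievable for a suitable $\mathcal G$.*

Parts (b) and (c) show that single-policy bounds, compared state by state, decide whether any improvement can be certified. If $\underline V\le\overline V$ wherever the baseline goes, then no data-driven policy can be certified to improve on it.

## 7 Illustrative Example

Let $\mathcal S=[0,1]$, $\mathcal A=\{0,1\}$ and $r(s,a)=(s+a)/2$. Let $d_0$ and every $P(\cdot\mid s,a)$ be uniform, and let $\Lambda<2$ be constant. The baseline always plays $0$, and the target plays $1$ with probability $p$.

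By (2), a shift can move the mean of the next state by up to $\sigma=\frac{\Lambda-1}{2(\Lambda+1)}$ in either direction. The posterior at time $t$ satisfies $\mathbb E|2b_t-1|=1-(1-p)^t$ under every shift. Summing over time gives

$$\Delta^{\rm sub}=\frac p2-\gamma\sigma,\qquad \Delta^{\rm hist}=\frac p2-\frac{\gamma\sigma p}{1-\gamma+\gamma p}.$$

Any two feasible distributions are within $1-1/\Lambda$ in total variation. Under a Markov shift, the baseline's value function therefore has oscillation at most $\Lambda/2$, and action $1$ has advantage at least $(2-\Lambda)/2$. The performance difference identity gives $\Delta^{\rm time}\ge p(2-\Lambda)/2$. For $\Lambda=1.5$ and $p=0.1$:

| $\gamma$ | $\Delta^{\rm sub}$ | $\Delta^{\rm hist}$ | $\Delta^{\rm time},\ \Delta^{\rm stat}$ |
|---|---|---|---|
| 0.80 | −0.030 | 0.021 | ≥ 0.025 |
| 0.99 | −0.049 | −0.041 | ≥ 0.025 |

In the first row, Theorem 1 establishes an improvement that subtraction misses. In the second, the target is better under every Markov shift, yet Theorem 3 shows that no sample can certify this.

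## 8 Conclusion

Sharp policy comparison in a robust MDP depends on whether the shift has memory. The history-dependent bound can be computed and efficiently estimated. In continuous state spaces, it is also the most that can be certified for stationary shifts without restricting the fine structure of the kernel. We have taken the nuisance rates in Theorem 4 as assumptions, and our undecidability result uses a state-dependent sensitivity parameter. We leave open the rates for estimating the Markov bounds under smooth transition densities.

# Appendices

## A Proofs for Identification Results

Appendices A.1 and C treat evaluation and improvement together. Let $\Pi(s)$ be $\{\pi_1(\cdot\mid s)\}$ for evaluation, and the set of all action distributions for improvement. A policy is *admissible* if its action distribution $p_t$ always lies in $\Pi(s_t)$.

### A.1 Proof of Theorems 1 and 5(a)

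Let $g$ be bounded and continuous in $b$. By dominated convergence, $\mathcal T_pg(s,b)$ is continuous in $(p,b)$. Hence $\max_{p\in\Pi(s)}\mathcal T_pg$ is continuous in $b$ and has a measurable maximizer. The weights in (3) sum to one, so this operator is a $\gamma$-contraction in the supremum norm. Write $G$ for its fixed point and $\Theta=2(1-\gamma)\mathbb E_{d_0}[G(s,\frac12)]$.

**Lemma A.1.** *Fix a policy $\pi$ and any history-dependent transition rule $U$. Draw $I\sim\mathrm{Bernoulli}(b)$, and from $s$ run $\pi$ if $I=1$ and $\pi_0$ if $I=0$. Let $b_t$ and $c_t$ be the posteriors before and after $a_t$. For every bounded $g$,*

$$\begin{aligned}&bV^\pi_U(s)-(1-b)V^{\pi_0}_U(s)-g(s,b)\\&\quad=\mathbb E\sum_{t\ge0}\gamma^t\Big\{(\mathcal T_{p_t}g-g)(s_t,b_t)+\gamma\big(U_t[g(\cdot,c_t)]-\rho_{s_t,a_t}[g(\cdot,c_t)]\big)\Big\}.\end{aligned}\tag{4}$$

*Proof.* Given the history, the law of $s_{t+1}$ does not depend on $I$, so $b_{t+1}=c_t$. Writing $r_t=r(s_t,a_t)$, the weighted difference of values equals

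$$\mathbb E\sum_t\gamma^t(2I-1)r_t=\mathbb E\sum_t\gamma^t(2c_t-1)r_t.$$

Telescoping gives $g(s,b)=\mathbb E\sum_t\gamma^t\{g(s_t,b_t)-\gamma U_t[g(\cdot,c_t)]\}$. Finally, given the history up to $s_t$, the mean of $(2c_t-1)r_t+\gamma\rho_{s_t,a_t}[g(\cdot,c_t)]$ is $\mathcal T_{p_t}g(s_t,b_t)$. ∎

Apply (4) with $g=G$. The first term in braces is nonpositive for every admissible policy, and zero for the maximizing policy $\pi^\star$. The second is nonnegative for every shift, and zero for the shift that uses the worst-case ratio for $G(\cdot,c_t)$. Therefore

$$G(s,b)=\max_{\pi\text{ admissible}}\ \inf_U\ \big\{bV_U^\pi(s)-(1-b)V_U^{\pi_0}(s)\big\}. \tag{5}$$

Both choices are defined for all initial states at once. Taking $b=\frac12$ and integrating over $d_0$ proves Theorems 1 and 5(a). ∎

**Lemma A.2.** *$G(s,\cdot)$ is concave and $2H$-Lipschitz. Also $|G|\le H$ and $|G(s,\frac12)|\le H/2$.*

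*Proof.* The bounds follow from (5), since values lie in $[0,H]$. For concavity, let $b=\theta b_1+(1-\theta)b_2>0$. Randomize once between optimal policies for $b_1$ and $b_2$, with probabilities $\theta b_1/b$ and $(1-\theta)b_2/b$. Conditioning on the history turns this mixture into an admissible policy that does not depend on $U$. Under every $U$, its objective in (5) is the $\theta$-weighted average of the two objectives. ∎

### A.2 Proof of Theorem 5(b)

**Necessity.** Suppose that the baseline almost surely avoids $E=\{\underline V>\overline V\}$. Let $g(s,b)=(2b-1)\underline V(s)$ for $b\ge\frac12$, and $g(s,b)=(2b-1)\overline V(s)$ otherwise. Put $X=\sum_a\max(x_a-y_a,0)$ and $Y=\sum_a\max(y_a-x_a,0)$, so that $X-Y=2b-1$. Since $y_a>x_a$ implies $\pi_0(a\mid s)>0$, the definitions of $\underline V$ and $\overline V$ give

$$\mathcal T_pg(s,b)\le X\,\underline V(s)-Y\,\overline V(s).$$

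The right side is at most $g(s,b)$ if $s\notin E$. This also holds if $b=1$, since then $Y=0$. By (1), the baseline avoids $E$ under every shift, so $s_t\in E$ implies $b_t=1$ almost surely. For any $\pi$, apply (4) with the worst-case ratios for $g(\cdot,c_t)$. As $g(s,\frac12)=0$, we get $\Delta_U(\pi)\le0$.

**Sufficiency.** Let $\underline\pi$ and $\overline\pi$ be deterministic policies attaining the maximum and minimum that define $\underline V$ and $\overline V$. Under every shift, the first earns at least $\underline V$ and the second at most $\overline V$.

Choose $t$ and $\kappa>0$ such that $(\underline V-\overline V)(s_t)\ge3\kappa$ with positive probability under $\pi_0$ and $P$. Choose $T$ with $\gamma^TH\le\kappa$. Let $e_\delta(s)$ be the probability under $P$ that $\overline\pi$, started at $s$, meets within $T$ steps a state where $\pi_0$ gives its action probability below $\delta$. Then $e_\delta\to0$ pointwise as $\delta\to0$. So for some $\delta\in(0,1)$, the set

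$$F=\{s:\ \underline V(s)-\overline V(s)\ge3\kappa,\ \ \bar\Lambda^TH\,e_\delta(s)\le\kappa\}$$

contains $s_t$ with probability $q>0$ under $\pi_0$ and $P$.

Implement $\pi_0$ with private i.i.d. uniform variables $\omega_j$, so that it plays $\overline\pi(s_j)$ whenever $\omega_j\le\pi_0(\overline\pi(s_j)\mid s_j)$. Let $\pi$ behave identically, except that it switches to $\underline\pi$ at time $t$ if $s_t\in F$ and $\omega_t,\dots,\omega_{t+T-1}\le\delta$. As before, conditioning on the history makes this a history-dependent policy.

Under any shift, the switching event has probability at least $\bar\Lambda^{-t}q\delta^T$. Given this event and the history, $\pi$ earns at least $\underline V(s_t)$ from time $t$ on, and the baseline earns at most $\overline V(s_t)+2\kappa$. Off this event, the two policies coincide. Hence $\Delta^\star\ge(1-\gamma)\gamma^t\bar\Lambda^{-t}q\delta^T\kappa>0$. ∎

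## B Proofs for the Computational Limits

### B.1 Proof of Theorem 2(a)

For even $m$, replace $g(\cdot,c_a)$ in (3) by its value at the multiple of $1/m$ nearest to $c_a$. This defines a monotone $\gamma$-contraction $\mathcal T^m$ on a finite grid. Lemma A.2 gives $\|\mathcal T^mG-G\|_\infty\le H/m$. So the fixed point of $\mathcal T^m$ is within $H^2/m$ of $G$, and it gives $\Delta^{\rm hist}$ within $2H/m$. For deterministic policies, $m=2$ involves no rounding.

The fixed point is the largest $g$ with $g\le\mathcal T^mg$. By (2), finding it is a linear program. Introduce a variable $\beta$ for each $(s,a,c)$, and for each $(s,a,c,s')$ a variable lying below both linear pieces of $\phi$. ∎

### B.2 Proof of Theorem 2(b)

Put $\eta=1-1/\Lambda$. By (1), a fair coin can be shifted to show heads with probability $(1+\eta u)/2$ for exactly the values $u\in[-1,1]$.

A *switch* tosses a fair coin an odd number $m$ of times, recording the numbers of tosses and heads in the state. It moves to one of two successors by majority. By Hoeffding's inequality, a stationary shift can select either successor with failure probability at most $e^{-m\eta^2/2}$.

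Take a 3-CNF formula with at most $N$ variables and at most $N$ clauses. A *block* has two entries, two exits and one node for each literal.

- The first entry moves to a uniformly random variable. A depth-two tree of switches then leads to one of that variable's two literals.
- The second entry moves to a uniformly random clause. A depth-two tree of switches then leads to one of that clause's literals.
- Each literal node starts a switch between the two exits.

Chain $k$ blocks, identifying the exits of each with the entries of the next. The last two exits are absorbing, and one of them has reward $1$. All other rewards are $0$. The two policies choose different entries of the first block. Every nonabsorbing state can be visited at only one time, so time-varying and stationary shifts are equivalent here. Absorption occurs at time $T=1+k(3m+1)$.

**Unsatisfiable formulas.** Fix a Markov shift and a block. From the first entry, each variable has a literal that is reached with probability at least $1/(2\Lambda N)$. Declare one such literal false for each variable. Some clause then has only false literals, and from the second entry one of them is reached with probability at least $1/(3\Lambda N)$.

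The two distributions on literal nodes are thus within $1-1/(3\Lambda N)$ in total variation, and so are the two distributions on exits. These contraction factors multiply over blocks. For $k=\lceil3\Lambda N\log(1/\varepsilon)\rceil$, we get $|\Delta_U|\le\varepsilon$.

**Satisfiable formulas.** Fix a satisfying assignment. Steer each variable to its false literal and each clause to a true literal. Steer false literals to the first exit and true literals to the second. In the last block, the exits may be swapped if desired. Each policy follows its intended route with probability at least $1-3ke^{-m\eta^2/2}$.

Choose $m$ so that $6ke^{-m\eta^2/2}\le\varepsilon/2$, and set $H=\lceil 2T/\varepsilon\rceil$. The two resulting shifts have $\Delta_U$ of opposite signs, with $|\Delta_U|\ge\gamma^T(1-\varepsilon/2)\ge1-\varepsilon$. The construction has polynomial size. ∎

### B.3 Proof of Theorem 2(c)

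We use the undecidability of emptiness for probabilistic automata [16], with the cutpoint subtracted from the acceptance vector. For some fixed $d$, the following is undecidable. Given rational stochastic $d\times d$ matrices $M_0,M_1$, a rational probability row vector $\iota$ and a rational $\omega\in[-1,1]^d$, is there a binary word $w$ with

$$f(w):=\iota M_{w_1}\cdots M_{w_k}\omega>0\,?$$

**Step 1: a policy difference can follow any linear recursion.** Fix a rational matrix $A$, nonzero rational vectors $z_0,h$, and a set of *free* coordinates. Consider the row vectors

$$z_{t+1}=z_t\operatorname{diag}(u_t)\,A,$$

where $u_{t,i}\in[-1,1]$ for free $i$ and $u_{t,i}=1$ otherwise. We claim that for every sufficiently small rational $\kappa>0$ there is an MDP whose time-varying shifts correspond to these sequences, with $\Delta_U$ a fixed positive multiple of

$$J(u)=\sum_{t\ge0}\kappa^t\langle z_t,h\rangle .$$

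Put $\eta=1-1/\Lambda_0$ and $\theta=2\kappa/(\gamma^2\eta)$. Use a start state, a sink, and four states $i^\pm,\bar i^{\pm}$ for each coordinate $i$.

- From the start, $\pi_1$ moves to $i^{\operatorname{sgn}z_{0,i}}$ with probability $|z_{0,i}|/\|z_0\|_1$. The baseline does the same with signs reversed.
- State $i^-$ moves to $\bar i^+$ or $\bar i^-$ by a fair coin.
- If $i$ is free, $i^+$ does the same, with sensitivity $\Lambda_0$. Otherwise it moves to $\bar i^{\pm}$ with probability $(1\pm\eta)/2$.
- State $\bar i^{\pm}$ moves to $j^{\pm\operatorname{sgn}A_{ij}}$ with probability $\theta|A_{ij}|$, and to the sink with the remaining probability.

All other sensitivities equal $1$. The reward is $\frac12\pm h_i/(2\|h\|_\infty)$ at $i^\pm$ and $\frac12$ elsewhere.

Suppose the two policies' state distributions differ by $\pm y_i$ at $i^\pm$. One step later they differ by $\pm\eta u_iy_i/2$ at $\bar i^\pm$. After another step they differ by $\pm(\theta\eta/2)\sum_iy_iu_iA_{ij}$ at $j^\pm$. The constant part of the reward cancels, which proves the claim.

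Let $a$ be the largest absolute row sum of $A$, and require $\kappa a<1$. Replacing the $u_{t,i}$ by independent signs with the same means preserves the expectation of $J$. So it suffices to consider $u_{t,i}=\pm1$.

**Step 2: a word is scored once.** Define matrices $N_0,N_1$ on triples $(v,v',o)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ by

$$(v,v',o)N_0=(v'M_0,\ v,\ 0),\qquad (v,v',o)N_1=(v'M_1,\ 0,\ v\omega).$$

Start from $(\iota/2,0,0)$. After the input $0w_10w_2\cdots0w_k1$, the coordinate $o$ equals $f(w)/2$, and the vector is zero from the next step on. After any other input, $o=0$. Throughout, the vector has $\ell_1$-norm at most $\frac12$.

**Step 3: all coordinates must read the same letter.** The vector $z_t$ has two blocks of coordinates, used at even and odd times respectively.

The even block is $(e,e',x,\mathrm{pen})$, where $x\in\mathbb R^{2d+1}$ and only $e'$ is free. Initially $e=e'=1$, $x=(\iota/2,0,0)$ and $\mathrm{pen}=0$. If $\sigma$ is the multiplier of $e'$, the next odd block consists of copies of $e$ and $x$ together with the free coordinates

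$$y_i^+=\sigma e'+x_i,\qquad y_i^-=\sigma e'-x_i .$$

Let $u_i^\pm$ be their multipliers, and put $\tilde x_i=(u_i^+y_i^+-u_i^-y_i^-)/2$. The next even block copies $e$ into both $e$ and $e'$, and sets

$$x\leftarrow x\,\frac{N_1+N_0}2+\tilde x\,\frac{N_1-N_0}2,\qquad \mathrm{pen}\leftarrow\sum_i\big(2e-u_i^+y_i^+-u_i^-y_i^-\big).$$

These rules define a rational matrix $A$.

Call a round *consistent* if all $u_i^\pm$ equal $\sigma$. In a consistent round, $\tilde x=\sigma x$, so $x$ is multiplied by $N_{(1+\sigma)/2}$, and $\mathrm{pen}=0$. In the first inconsistent round, each $y_i^\pm$ has sign $\sigma$ and modulus at least $\frac12$, so $\mathrm{pen}\ge1$.

Let $\langle z,h\rangle=K\cdot\mathrm{pen}-o$ on the even block and $0$ on the odd block, where $K=1+3a^2$. Choose $\kappa$ so small that also $3Ka^2\sum_{j\ge1}(\kappa a)^{2j}\le1$.

If some $f(w)>0$, consistent play that spells out $w$ gives $J<0$. Suppose instead that $f\le0$ on all words. Then every term of $J$ before the first inconsistent round is nonnegative. That round starts from a vector of $\ell_1$-norm at most $3$. If it ends at time $t$, it contributes at least $\kappa^t(K-3a^2)=\kappa^t$. By the choice of $\kappa$, all later terms together contribute at least $-\kappa^t$. So $J\ge0$.

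Thus $\Delta^{\rm time}<0$ exactly when some $f(w)>0$. The number of states depends only on $d$. ∎

## C Proofs for the Statistical Limits

We prove Theorems 3 and 5(c), with $G$, $\Theta$ and $\pi^\star$ as in Appendix A.1.

Call a finite partition *$\varepsilon$-fine* if every $G(\cdot,b)$ oscillates by at most $\varepsilon$ on each cell. Such partitions exist by Lemma A.2: intersect level sets for finitely many $b$.

A probability vector $(U(C))_{C\in\mathcal G}$ comes from a feasible distribution exactly when

$$\Lambda^{-1}P(C\mid s,a)\le U(C)\le\Lambda P(C\mid s,a)\quad\text{for all }C. \tag{6}$$

For sufficiency, use a density ratio that is constant on cells. Condition (6) is the same for all kernels in $\mathcal M(P,\mathcal G)$.

### C.1 Achievability

Let $\mathcal G$ be $\varepsilon$-fine, and let $U$ be any shift of any $P'\in\mathcal M(P,\mathcal G)$. By (6), $U_t[G(\cdot,c)]\ge\rho_{s_t,a_t}[G(\cdot,c)]-\varepsilon$, where $\rho$ and $G$ refer to $P$. Then (4) gives

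$$\Delta_U(\pi^\star)\ge\Theta-2\varepsilon. \tag{7}$$

### C.2 Auxiliary Lemmas

The first lemma hides a finite register in the state.

**Lemma C.1.** *Let Assumption 1 hold. Fix $\mathcal G$, $n$, $\varepsilon>0$, a finite set $B$, an element $z_0\in B$ and a map $\varphi:B\times\mathcal S\times\mathcal A\to B$. There are a random labeling $\ell:\mathcal S\to B$, with finitely many possible values, and kernels $P_\ell\in\mathcal M(P,\mathcal G)$ such that:*

1. *$\ell(s')=\varphi(\ell(s),s,a)$ almost surely under $P_\ell(\cdot\mid s,a)$;*
2. *$d_0(\ell\ne z_0)\le\varepsilon$ for every $\ell$;*
3. *the law of the data under $P_\ell$, averaged over $\ell$, is within $\varepsilon$ in total variation of its law under $P$.*

*Proof.* Let $\bar P(\cdot\mid s,a)=\sum_CP(C\mid s,a)\,\lambda(\cdot\mid C)$, where the sum is over non-null cells. By martingale convergence of the densities, we may refine $\mathcal G$ until $\mathbb E_\nu\mathrm{TV}(P,\bar P)\le\varepsilon/(2n)$. Label null cells $z_0$.

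Choose positive rational probabilities $(m_z)_{z\in B}$, with $1-m_{z_0}$ so small that any set of that $\lambda$-measure has $d_0$-measure at most $\varepsilon$. Take $K$ with every $Km_z$ an integer. Split each non-null cell into $K$ pieces of equal $\lambda$-measure. Independently in each cell, label the pieces uniformly at random, with exactly $Km_z$ pieces labeled $z$. Set

$$P_\ell(\cdot\mid s,a)=\sum_CP(C\mid s,a)\ \lambda\big(\cdot\mid C\cap\{\ell=\varphi(\ell(s),s,a)\}\big).$$

Claims 1 and 2 hold by construction.

For claim 3, condition on all $(s_i,a_i)$ and generate the $s_i'$ in order. Before each draw, reveal the labels of the at most $2n$ pieces that contain a state seen so far. The likelihood of the past depends only on revealed labels, so the other labels remain exchangeable within each cell.

The next cell has the same law as under $\bar P$. Given that cell, the draw lands in a revealed piece with probability at most $2n/(K\min_zm_z)$. Otherwise it is $\lambda$-uniform on the unrevealed pieces. The same description holds under $\bar P$. Summing over draws, the two data laws are within $2n^2/(K\min_zm_z)$, which is at most $\varepsilon/2$ for large $K$. ∎

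The second lemma says what to store in the register: a ceiling $u$ for the target's value and a floor $v$ for the baseline's. For $z=(u,v)$, write $\langle b,z\rangle=bu-(1-b)v$.

Let $\mathcal G$ be $\varepsilon$-fine. Let $\mathcal Z$ be the set of functions $z:\mathcal S\to[-3H,3H]^2$ that are constant on cells and satisfy

$$\langle b,z(s)\rangle\ge G(s,b)-\varepsilon\quad\text{for all }s,b .$$

It is a product over cells of compact convex sets. For each $c\in[0,1]$, there is $z^c\in\mathcal Z$ with $\langle c,z^c(s)\rangle\le G(s,c)+\varepsilon$ for all $s$. To obtain it, pick one state in each cell and take a supporting line of $G(s,\cdot)$ at $c$, using Lemma A.2. Let $B\subset\mathcal Z$ be a finite $\varepsilon$-net in the supremum norm that contains $z_0=z^{1/2}$.

**Lemma C.2.** *For each $z=(u,v)\in B$ and each $s$, one can choose feasible $U_a$ and labels $z_a\in B$, for $a\in\mathcal A$, measurably in $s$, with the following property. The pairs $(u_a,v_a)=r(s,a)(1,1)+\gamma U_a[z_a]$ satisfy*

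$$\max_{p\in\Pi(s)}\sum_ap_au_a\le u(s)+3\varepsilon,\qquad \sum_a\pi_0(a\mid s)\,v_a\ge v(s)-3\varepsilon. \tag{8}$$

*Proof.* First allow $z_a\in\mathcal Z$. For each $a$, the set of attainable pairs $(u_a,v_a)$ is compact. It is also convex: mix the two distributions, and on each cell average the two labels in proportion to the mass that each contributes.

Consider the finitely many affine functions $\sum_ap_au_a-u(s)$, for vertices $p$ of $\Pi(s)$, together with $v(s)-\sum_a\pi_0(a\mid s)v_a$. Any convex combination of them equals

$$\sum_a(x_au_a-y_av_a)-\langle b,z(s)\rangle$$

for some $b$ and some $p\in\Pi(s)$. Choose $z_a=z^{c_a}$, and let $U_a$ attain $\rho_{s,a}[G(\cdot,c_a)]$. The combination is then at most

$$\mathcal T_pG(s,b)+\varepsilon-\langle b,z(s)\rangle\le2\varepsilon.$$

By the minimax theorem, a single choice makes all the affine functions at most $2\varepsilon$. Rounding each $z_a$ to $B$ gives (8).

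For measurability, there are finitely many tuples $(z_a)_a$ in $B$. For each tuple, (6) and (8) define a polytope of cell probabilities whose coefficients are measurable in $s$. Take the first nonempty polytope and its point of least norm. ∎

### C.3 Proof of Theorems 3 and 5(c)

Refining $\mathcal G$ only shrinks the model, so assume that it is $\varepsilon$-fine. Apply Lemma C.1 with $\varphi(z,s,a)=z_a$ from Lemma C.2.

For each $\ell$, define a stationary shift $U$ of $P_\ell$ as follows. At $(s,a)$, it has the cell probabilities of the distribution $U_a$ chosen for $(\ell(s),s)$. This is feasible by (6). Let $(\bar u(s),\bar v(s))$ be the label $\ell(s)$ evaluated at $s$. Under $U$, the next state has label $z_a$ almost surely. Hence (8) gives, for all $s$ and all $p\in\Pi(s)$,

$$\sum_ap_a\big(r+\gamma U[\bar u]\big)\le\bar u(s)+3\varepsilon,\qquad \sum_a\pi_0(a\mid s)\big(r+\gamma U[\bar v]\big)\ge\bar v(s)-3\varepsilon .$$

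Iterating, $V_U^\pi\le\bar u+3H\varepsilon$ for every admissible $\pi$, and $V_U^{\pi_0}\ge\bar v-3H\varepsilon$. On $\{\ell=z_0\}$, we have $\bar u-\bar v\le2G(\cdot,\frac12)+2\varepsilon$. The complement has $d_0$-measure at most $\varepsilon$. Therefore

$$\Delta_U(\pi)\le\Theta+10\varepsilon\quad\text{for every admissible }\pi. \tag{9}$$

In the evaluation case, (7) and (9) prove the identity in Theorem 3. In the improvement case, (7) proves the converse part of Theorem 5(c).

In both cases, (9) and the coverage requirement give $\Pr_{P_\ell}(\widehat L>\Theta+10\varepsilon)\le\alpha$ for every $\ell$. This includes a data-dependent $\widehat\pi$, because one shift works against all admissible policies. Averaging over $\ell$ and using Lemma C.1 gives $\Pr_P(\widehat L>\Theta+10\varepsilon)\le\alpha+\varepsilon$. Let $\varepsilon\downarrow0$. ∎

## D Proofs for the Orthogonal Estimator

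Write $\mathbb E'$ for expectation over $s'\sim P(\cdot\mid s,a)$ with $(s,a,c)$ fixed. Inside $\mathbb E'$, functions such as $G$ and $g_f$ are evaluated at $(s',c)$. Let $\xi$ be the worst-case ratio for $G(\cdot,c)$. The flow equation for $\mu$ states that, for bounded $f(s,a,c)$,

$$\int\big(f-\gamma\,\mathbb E'[\xi g_f]\big)\,d\mu=(1-\gamma)\,\mathbb E_{d_0}\big[g_f(\cdot,\tfrac12)\big]. \tag{10}$$

### D.1 Validity, Rates and Normality

Fix $\widehat\eta$. Put $f=\widehat q-Q$, $\widehat\zeta=g_{\widehat q}-\widehat\beta$ and $\Gamma=\mathbb E'[\xi\widehat\zeta-\phi(\widehat\zeta)]\ge0$. Since $\mathbb E'\xi=1$ and $Q=(2c-1)r+\gamma\mathbb E'[\xi G]$, the braces in $\psi$ have conditional mean

$$R=\gamma\,\mathbb E'[\xi g_f]-f-\gamma\Gamma .$$

With $\widehat\mu=\nu\otimes\widehat w$, equation (10) gives

$$\mathbb E\psi(\cdot\,;\widehat\eta)-\Delta^{\rm hist}=2\int R\,d(\widehat\mu-\mu)-2\gamma\int\Gamma\,d\mu. \tag{11}$$

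If $\widehat w=w$, this equals $-2\gamma\int\Gamma\,d\mu\le0$. If $\widehat q=Q$, it equals $-2\gamma\int\Gamma\,d\widehat\mu\le0$. This proves (c).

Let $\delta=\|f\|_\infty+\|\widehat\beta-\beta\|_\infty$, so that $|\widehat\zeta-\zeta|\le\delta$. Where $|\zeta|>\delta$, the two have the same sign and $\xi\widehat\zeta=\phi(\widehat\zeta)$. Hence

$$\Gamma\le2\bar\Lambda\delta\,\mathbb E'\big[\mathbf 1\{|\zeta|\le\delta\}\big].$$

It follows that $|R|\le2(1+\bar\Lambda)\delta$ and, by Assumption 2(ii), that $\int\Gamma\,d\mu\le2\bar\Lambda C\delta^2$. So (11) is $O_p(r_n\delta_n+\delta_n^2)$. Conditionally on its training data, each fold averages bounded i.i.d. terms. This proves (a).

Since $\phi$ is Lipschitz and the nuisances are bounded, $\|\psi(\cdot\,;\widehat\eta)-\psi(\cdot\,;\eta)\|_2=O_p(\delta_n+r_n^{1/2})$. Under the conditions of (b), Chebyshev's inequality on each fold gives

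$$\widehat\Delta=\frac1n\sum_{i=1}^n\psi(s_i,a_i,s_i';\eta)+o_p(n^{-1/2}).$$

Normality follows from the central limit theorem.

### D.2 Derivation of the Efficient Influence Function

By (2) and the identity $\phi(\zeta)=\xi\zeta$,

$$\psi(\cdot\,;\eta)-\Delta^{\rm hist}=2\gamma\int\big(\xi\zeta-\mathbb E'[\xi\zeta]\big)\,w(dc\mid s,a).$$

This has mean zero given $(s,a)$. It is therefore orthogonal to scores for $\nu$, on which $\Delta^{\rm hist}$ does not depend.

It remains to consider $P_t=(1+th)P$, with $h$ bounded and $\mathbb E[h\mid s,a]=0$. Give the corresponding objects the subscript $t$, and put $f_t=Q_t-Q$. Formula (2) and contraction give $\|f_t\|_\infty=O(|t|)$. Use $\phi(y)\le\xi y$ in formula (2) for $P_t$, and $\phi(y)\le\xi_ty$ in formula (2) for $P$. This gives

$$\mathbb E'[\xi_tg_{f_t}]+t\,\mathbb E'[h\xi_t(G_t-\beta)]\ \le\ \frac{f_t}{\gamma}\ \le\ \mathbb E'[\xi g_{f_t}]+t\,\mathbb E'[h\xi(G_t-\beta_t)].$$

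By uniqueness of the quantile, $\beta_t\to\beta$ $\mu$-almost everywhere. Hence $\xi_t\to\xi$ wherever $\zeta\neq0$, which is almost everywhere by Assumption 2(ii). So $t^{-1}(f_t-\gamma\mathbb E'[\xi g_{f_t}])$ is bounded and converges to $\gamma\mathbb E'[h\xi\zeta]$. By (10) and dominated convergence,

$$\frac{d}{dt}\Delta^{\rm hist}(P_t)\Big|_{t=0}=2\gamma\int\mathbb E'[h\xi\zeta]\,d\mu=\mathbb E\big[(\psi(\cdot\,;\eta)-\Delta^{\rm hist})\,h\big].$$

Sums of bounded scores of these two kinds are dense among mean-zero square-integrable functions. Hence $\psi(\cdot\,;\eta)-\Delta^{\rm hist}$ is the efficient influence function, and $\Sigma$ is the efficiency bound. ∎
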